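# Thompson Sampling with Uninformative Actions: Programmable Regret Rates and the Undecidability of Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Thompson sampling, with a uniform prior and a new sample in every period, in parameterized MDPs with finitely many states, actions, parameters and reward values. We show that uninformative actions allow the order of growth of its expected cumulative regret to be programmed. Let $\varphi(T)$ be a nondecreasing, efficiently computable rate satisfying a regularity condition that keeps it below $(\log T)^{1-\varepsilon}$. We construct a one-state problem whose regret at a designated parameter is $\Theta(\varphi(T))$. For every $d\ge2$, we also construct a $d$-state problem whose worst-case regret is $\Theta(T^{1-1/d}\varphi(T)/\log T)$. The rates include $\sqrt{\log T}$, $\log\log T$, and unbounded rates slower than any given computable one. It follows that boundedness of the regret at a given parameter is $\Sigma_2$-complete, so no effective list of sufficient conditions covers all the cases in which it holds.

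## I. Introduction

In a parameterized Markov decision process (PMDP), the controller knows that the system is one of finitely many models and must find out which while operating it. Thompson sampling [16] draws a model from the posterior in each period and takes the action that is optimal for that model. Some actions cannot distinguish certain models, so the beliefs determine which evidence arrives next.

Kim [12] proved that the average regret of this algorithm is $O(T^{-1})$, that is, the cumulative regret is bounded, when every action is informative. Gimelfarb and Kim [8] reached the same conclusion in the presence of uninformative actions. They assume that all candidate optimal policies are informative at one frequently visited state. They emphasize that their assumptions can be checked, and observe that they are not necessary. Without informativeness assumptions, logarithmic bounds hold with high probability for bandits [10] and for a cycle-based version of the algorithm in MDPs [9]. The best achievable coefficient of $\log T$ has an explicit description in terms of divergences [1], although Thompson sampling can miss it [13].

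This leaves two questions. Which orders of growth can the regret have on a fixed finite problem? Is there a checkable condition that is both necessary and sufficient for bounded regret? The results above suggest a short list of rates and a finite test on divergences. We show that neither exists.

- With one state, the regret at a fixed parameter can have any *admissible* order $\varphi(T)$ (Definition 1). This happens even though optimal actions are unique and the optimal action of that parameter distinguishes it from all the others.
- With $d\ge2$ states, the worst-case regret can have order $T^{1-1/d}\varphi(T)/\log T$ for any admissible $\varphi$.
- Boundedness of the regret at a given parameter is $\Sigma_2$-complete, and therefore strictly harder than the halting problem. So is the question whether a two-state problem has worst-case regret $O(\sqrt T/\log T)$.

All results concern the uniform prior. The instances are large and specially constructed, and the statement on bounded regret concerns a given parameter rather than the worst one.

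Undecidability is known for constrained random walks [6], [7], piecewise affine systems [3] and deterministic replicator dynamics [2]. Dai, Chen and Qian [5] study the posterior of misspecified Thompson sampling as a stochastic dynamical system. We borrow the stack encoding of [14], the clocked copying of registers from [4], and the observation that resampling in every period crosses a chain of states slowly [11]. The additional difficulty here is to determine an *expectation* within a constant factor. Noise drives the posterior to arbitrary configurations with positive probability, and all of them contribute. We handle this by extracting exactly fair coins from the algorithm's own randomness and using them to restart the simulated computation.

Section II fixes notation. Section III describes the instances and states the results, and Section IV proves them.

## II. Preliminaries

Logarithms are binary. Positive constants $c,C$ may change between occurrences and may depend on the instance. We write $a\asymp b$ if $cb\le a\le Cb$ for all large arguments.

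### A. Parameterized Markov Decision Process

An *instance* has finite sets of states, actions and parameters, and an initial state. For each parameter $\theta$, state and action, it specifies the law of the reward and the next state. These laws have finite supports that do not depend on $\theta$, and all rewards and probabilities are rational. The instance also specifies, for each $\theta$, a stationary unichain policy $\mu_\theta^*$ attaining the optimal average reward $J_\theta^*$.

An action *separates* two parameters in a state if its laws under them differ. It is informative in the sense of [8] if it separates every pair.

### B. Thompson Sampling

The prior $\pi_0$ is uniform. In period $t$, the algorithm draws $\Theta_t$ from the posterior $\pi_t$, takes the action prescribed by $\mu^*_{\Theta_t}$, receives a reward $r_t$, and applies Bayes' rule. Its regret is
$$R_T(\theta)=TJ_\theta^*-\mathbb E_\theta\sum_{t<T}r_t .$$
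We use two standard facts.

**Lemma 1.** *For all $\theta,\theta'$, we have $\mathbb E_\theta\pi_t(\theta')=\mathbb E_{\theta'}\pi_t(\theta)$. If $\mu^*_{\theta'}$ separates $\theta$ from $\theta'$ in every state, then $\sum_{t<T}\mathbb E_\theta\pi_t(\theta')=O(\log T)$.*

*Proof.* Both sides of the identity equal the number of parameters times the prior-averaged expectation of $\pi_t(\theta)\pi_t(\theta')$.

Let $K_t$ count the draws of $\theta'$ before $t$. Let $\kappa<1$ bound the Hellinger affinities of the separating laws. Under $\theta$, the process $\kappa^{-K_t}\sqrt{\pi_t(\theta')/\pi_t(\theta)}$ is a supermartingale. Hence $\mathbb E_\theta[\pi_t(\theta');K_t\ge C\log T]\le1/T$ for a suitable $C$, and $\mathbb E_\theta K_T\le C\log T+2$. ∎

In a one-state instance with unique optimal actions, two parameters with different optimal actions are separated by one of those actions. Lemma 1 therefore gives $R_T(\theta)=O(\log T)$ for every such instance.

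### C. Machines

A *stack machine* has a finite control and finitely many binary stacks, initially empty. In each step it reads the top symbols and a fixed number of fair coins. It then changes its control state and pushes or pops at most one symbol on each stack. It has one absorbing accepting state. Two stacks simulate a tape with constant slowdown.

A set is $\Sigma_2$ if it is defined by $\exists a\,\forall b\,P$ with $P$ decidable. The set of Turing machines that print only finitely many marks is $\Sigma_2$-complete [15].

## III. Thompson Sampling for PMDPs with Uninformative Actions

### A. Uninformative Actions

Our instances are specified by integers $d\ge1$ and $m\ge2$, a rational *drift table* $v:\{\pm1\}^m\to[-\frac14,\frac14]^m$, and a set $\mathcal Q\subseteq\{\pm1\}^m$ of *silent* strings. Put
$$\kappa=\tfrac12\big(\sqrt{3/2}+\sqrt{1/2}\big)<1,$$
and choose an integer $G$ with $4^m\kappa^G\le\frac12$.

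The parameters are $\theta_0$, $\theta_1$ and the strings $\sigma\in\{\pm1\}^m$. The actions are *rest*, *probe* and the strings $a\in\{\pm1\}^m$. The states are $1,\dots,d$, and the initial state is $1$. Probing moves state $s$ to $\min(s+1,d)$, and every other action moves it to $1$. The rewards are as follows.

- Rest pays $1/3$.
- A probe in a state $s<d$ pays $0$. A probe in state $d$, called a *paying probe*, pays a random sign. Its mean is $1/2$ under $\theta_1$ and $0$ under all other parameters.
- String $a$ pays
$$\sum_{h\le m}2^{-h}a_hy_h+\sum_{m<h\le m+G}2^{-h}y_h,$$
where the $y_h$ are independent signs. For $h\le m$, the mean of $y_h$ is $\sigma_h/2$ under $\sigma$, and $v_h(a)$ under $\theta_0$ and $\theta_1$. For $h>m$, the mean is $1/2$ if the parameter is $\theta_1$ and $a\notin\mathcal Q$, and is $0$ otherwise.

The reward of a string reveals all its signs. Rest reveals nothing, and a string separates $\theta_0$ from $\theta_1$ exactly when it is not silent.

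The optimal policy always rests under $\theta_0$, always probes under $\theta_1$, and always plays $\sigma$ under $\sigma$. Indeed, the average-reward optimality equation holds with bias $(s-d)/2$ under $\theta_1$ and bias $0$ otherwise, and its maximizer is unique in every state.

Suppose that $\theta_0$ is true. Let $\sigma_0,\sigma_1,\dots$ be the successive strings played. For $h\le m$, let $W_h(n)$ be the sum of $y_h$ over the first $n$ string actions. By Bayes' rule, the bits of $\sigma_n$ are conditionally independent, with
$$\mathbb P(\sigma_{n,h}=1\mid\mathcal F_n)=\frac{3^{W_h(n)}}{1+3^{W_h(n)}},\qquad \mathbb E[y_{n,h}\mid\mathcal F_n,\sigma_n]=v_h(\sigma_n).\tag{1}$$
Here $\mathcal F_n$ is generated by the first $n$ strings and their first $m$ signs. We call (1) the *string process*. It is autonomous: rests and probes affect only the periods in which its steps occur.

### B. Attainable Regret Rates

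**Definition 1.** A rate $\varphi$ is *admissible* if
$$\varphi(T)\asymp2^{u(\lfloor\log\log T\rfloor)},$$
where $u:\mathbb N\to\mathbb N$ is nondecreasing, is computable in polynomial time from a binary input, and satisfies
$$u(i+j)-u(i)\le(1-\varepsilon)j+C\qquad(i,j\ge0)\tag{2}$$
for some rational $\varepsilon\in(0,1)$ and some $C$.

**Example 1 (Familiar rates).** Constants and $\log^*T$ are admissible. So is $(\log T)^\alpha(\log\log T)^\beta$ for rational $0\le\alpha<1$ and $\beta\ge0$.

**Example 2 (Rates defined by machines).** Let a Turing machine $M$ print at most one mark per step, and let $u_M(i)$ count its marks in the first $\lfloor\log(i+1)\rfloor$ steps. Then (2) holds with $\varepsilon=1/2$ and $C=2$. The resulting admissible rate is bounded if and only if $M$ prints finitely many marks.

**Example 3 (Arbitrarily slow rates).** Let $\gamma$ be a computable, nondecreasing, unbounded function with positive integer values. Let $M$ print its $j$th mark after it has found $T_j$ with $\gamma(T_j)\ge2^j$ and has run for at least $T_j$ steps. The rate of Example 2 is then unbounded and $O(\gamma(T))$.

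The argument has two parts. The first shows that a stack machine can control the probability of silence at each scale. Fix $\lambda=2^{12}$. Given a stack machine $A$ and an integer $\rho\ge2$, define
$$w_s=\lambda^{-4s}\,\mathbb P(A\text{ first accepts at step }s),\qquad \psi_i=4^{-i}+\sum_{s:\,12\rho s\ge i}w_s$$
for $i\ge0$, and set $\psi_i=\psi_0$ for $i<0$.

**Proposition 2.** *From $A$ and $\rho$ one can compute $m,v,\mathcal Q$ such that, for all $i\ge0$ and each fixed $J\ge1$,*
$$\mathbb P\big(\sigma_n\in\mathcal Q\text{ for some }n\in[2^i,2^{i+1})\big)\le C\sum_{j\ge0}16^{-j}\psi_{i-j},\tag{3}$$
$$\mathbb P\big(\sigma_n\in\mathcal Q\text{ for all }n\in[2^{i-J},2^i]\big)\ge c_J\psi_i-C_J4^{-i}.\tag{4}$$

The second part converts silence into regret. Let $D\le\infty$ be the least index from which no string is silent, and put
$$S_T=\sum_{t<T}\mathbb E_{\theta_0}\pi_t(\theta_1).$$

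**Proposition 3.** *Every instance of Section III-A has the following properties.*

*(a) If $d=1$, then $R_T(\theta_1)\asymp S_T$. If $d\ge2$, then*
$$cS_T-C\le\max_\theta R_T(\theta)\le C(S_T+\log T).$$

*(b) If $d=1$, then $S_T\le C+C\,\mathbb E\min(D,\log T)$. If $d\ge2$, then*
$$S_T\le CT^{1/4}+CT^{1-1/d}\,\mathbb P(D>c\log T).$$

*(c) There is $\delta\in(0,1)$ such that, for large $t$,*
$$\mathbb E_{\theta_0}\pi_t(\theta_1)\ge ct^{-1/d}\Big(\mathbb P\big(\sigma_n\in\mathcal Q\text{ for all }n\in[\delta\log t,\delta^{-1}\log t]\big)-t^{-c}\Big).$$

A suitable choice of $A$ gives the main results.

**Theorem 4.** *Let $\varphi$ be admissible, and let the prior be uniform.*

*(a) There is a one-state instance with unique optimal actions and a parameter $\theta_1$ such that*
$$R_T(\theta_1)\asymp\varphi(T).$$
*The optimal action of $\theta_1$ separates it from every other parameter.*

*(b) For each $d\ge2$, there is a $d$-state instance with known deterministic transitions such that*
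$$\max_\theta R_T(\theta)\asymp T^{1-1/d}\,\frac{\varphi(T)}{\log T}.$$

*The instances can be computed from $d$, $\varepsilon$ and a polynomial-time program for $u$.*

**Theorem 5.** *Under the uniform prior, both of the following problems are $\Sigma_2$-complete.*

*(a) Given a one-state instance and a parameter $\theta$, decide whether $\sup_TR_T(\theta)<\infty$.*

*(b) Given a two-state instance, decide whether $\max_\theta R_T(\theta)=O(\sqrt T/\log T)$.*

*In particular, every sound, recursively axiomatized proof system fails to certify some instance of bounded regret and some instance of unbounded regret.*

## IV. Proofs of Theoretical Results

### A. Proof of Proposition 2

#### Step 1: A piecewise linear program

Call a function *piecewise linear* if it is a maximum of minima of finitely many rational affine functions. This class is effectively closed under sums, rational multiples, maxima and minima.

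Encode the control state of $A$ by a unit vector. Following [14], encode a stack $a_1a_2\cdots$, read from the top, by $\sum_j(2a_j+1)4^{-j}$. This number lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$ according as the stack is empty, has top symbol $0$, or has top symbol $1$. Let $x$ consist of these coordinates and one more coordinate $b$.

Enlarge the unit vectors and the three stack ranges by $1/16$ in the maximum norm, and let $b$ range over $[-1,2]$. This gives finitely many disjoint compact boxes. For fixed coins, a step of $A$ is affine on each box and expands errors in the code by at most $4$. Let the same step multiply $b$ by $\Lambda=2^{\rho-1}$ if $A$ has not yet accepted, and leave $b$ unchanged otherwise.

These affine maps have a common piecewise linear extension. In each coordinate, take the minimum over boxes of the box's affine function plus a large multiple of the maximum-norm distance to that box.

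Let $r$ be $48$ plus the number of coins that $A$ uses per step. Call $\xi\in\{\pm1\}^r$ a *restart* unless its first $48$ entries are all $1$. A uniform $\xi$ fails to be a restart with probability $\lambda^{-4}$. Define $f_\xi(\beta,x)$ as follows:

- If $\xi$ is a restart, return the initial code with $b=\beta$.
- Otherwise, perform one step, using the remaining entries of $\xi$ as coins.

In both cases, clip every coordinate of the result to $[0,1]$. Finally put
$$g(x)=\min(x_{\rm accept},b)-\tfrac12.$$

We will encounter sequences satisfying
$$\|x_{k+1}-f_{\xi_k}(\beta_k,x_k)\|_\infty\le16^{-k-1}/100\quad(k\ge2),\qquad|\beta_k|\le5\cdot2^{-k}.\tag{5}$$
Suppose that $3\le k\le l\le3k$, that $\xi_{k-1}$ is a restart, and that $\xi_k,\dots,\xi_{l-1}$ are not. We call this an *attempt* from $k$ to $l$.

The errors introduced during an attempt sum to at most $E=16^{-k}/50$. By induction, $x_l$ encodes the configuration of $A$ after $l-k$ steps with error at most $4^{l-k}E\le1/50$. If $A$ first accepts at step $s\le l-k$, a second induction gives
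$$\min\{1-E,\ \Lambda^s(\min(\beta_{k-1},1)-E)\}\le b_l\le\Lambda^s(|\beta_{k-1}|+E).$$
Every attempt therefore has two properties.

- **(P1)** If $g(x_l)>-1/4$, then $A$ first accepts at some step $s\le l-k$, and $k\le(\rho-1)s+6$.
- **(P2)** If $A$ first accepts at step $s\le l-k$, with $k\le(\rho-1)s$ and $\beta_{k-1}\ge0.9\cdot2^{-(k-1)}$, then $g(x_l)\ge1/4$.

#### Step 2: The drift table

We define a rational vector $V(\sigma)$ for each string, and put $z_n=\sum_{j<n}V(\sigma_j)$. The coordinates of $z$ are:

- a time $\nu$ and an alarm level $\alpha$;
- a clock $(c_0,c_1)$, for which we write $c_2=-c_0$, $c_3=-c_1$ and $\|c\|=|c_0|+|c_1|$;
- four banks $B^j=(e^j,\beta^j,x^j)$, indexed by $j\in\mathbb Z_4$.

Obtain $\hat f_\xi$ and $\hat g$ from $f_\xi$ and $g$ by multiplying every constant term by $e$. Thus $\hat f_\xi(e,\beta,x)=ef_\xi(\beta/e,x/e)$ for $e>0$. Define the targets
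$$\Gamma^j_\xi=\big(\nu,\ \lambda\beta^j/2,\ \lambda\hat f_\xi(B^j)\big).$$

The following functions of $z$ are the *tests*:
$$\nu,\quad c_0,\quad c_1,\quad\max(\alpha,2\nu-\|c\|),\quad\hat g(B^j),\quad\text{each coordinate of }\Gamma^j_\xi-B^{j+1}.$$
Each is a maximum of minima of rational linear forms. Give every occurrence of a form its own bit $h$, and call the form $\ell_h$. The *reading* of a test in $\sigma$ is the sign obtained by replacing each $\ell_h$ with $\sigma_h$. The three bits for $\nu,c_0,c_1$ are the *clock bits*. Add $4r$ *coin bits*, in four groups of $r$ indexed by $\mathbb Z_4$. This determines $m$.

If $\nu$ reads negative, call $\sigma$ *initializing* and put $V(\sigma)=\zeta$. The vector $\zeta$ has $\nu=e^0=\beta^0=1$, $c_0=\lambda-1$ and $\alpha=-1$, and its other coordinates vanish. Initializing strings are not silent.

Otherwise, the *phase* of $\sigma$ is the unique $j$ for which $c_j$ and $c_{j+1}$ both read positive. Let $\xi$ be the bits of coin group $j$. Then $V(\sigma)$ makes the following changes and no others.

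1. It increases $\nu$ by $1$, decreases $c_j$ by $1$, and increases $c_{j+1}$ by $\lambda$.
2. It changes each coordinate of $B^{j+1}$ by $3$ times the reading of the corresponding coordinate of $\Gamma^j_\xi-B^{j+1}$.
3. If $\max(\alpha,2\nu-\|c\|)$ reads positive, the *alarm* is on and $\alpha$ increases by $4\lambda$. Otherwise $\alpha$ decreases by $1$.

Such a string is silent exactly when the alarm is off and $\hat g(B^j)$ reads positive.

On every trajectory, at index $n$ we have $\nu=n$, $\alpha\ge-n$ and $\|c\|\le(\lambda+1)n$. Every bank coordinate is at most $3n$ in absolute value.

For a test bit, put $v_h(\sigma)=\eta\ell_h(V(\sigma))$, with a rational $\eta>0$ small enough that $|v_h|\le1/4$. For a coin bit in group $j$, put $v_h=0$ on initializing strings. On other strings, put $v_h(\sigma)=-\sigma_h/4$ in phase $j+2$, where we say that the coin *contracts*. Put $v_h(\sigma)=\sigma_h/4$ in the remaining phases, where it *expands*.

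#### Step 3: Faults are rare

Say that a *fault* occurs at $n$ in any of the following cases.

- **(F1)** A test bit has $\sigma_{n,h}\ell_h(z_n)<-n^{2/3}$.
- **(F2)** A coin contracts throughout $[n/20,n)$, and its walk $W_h$ has no zero in $[n/20,n]$.
- **(F3)** A coin expands throughout $[n/2,n)$, and $\sigma_{n,h}W_h(n)<n/20$.

In the absence of (F1), every test whose absolute value exceeds $n^{2/3}$ is read correctly. We claim that
$$\mathbb P(\text{fault at }n)\le C\exp(-cn^{1/3}).\tag{6}$$

For a test bit, $W_h(n)-\eta\ell_h(z_n)$ is a martingale with bounded increments. Event (F1) requires either that its absolute value exceed $\eta n^{2/3}/2$ or that $\sigma_{n,h}W_h(n)<-\eta n^{2/3}/2$. Azuma's inequality bounds the first probability, and (1) bounds the second.

For a coin, condition also on the current clock bits. Its mean increment at position $w$ is
$$\pm\frac14\cdot\frac{3^w-1}{3^w+1},\tag{7}$$
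with the plus sign when it expands. Hence $|W_h|$ has drift at least $1/8$ while expanding, and at most $-1/8$ while contracting away from zero. Since $|W_h(n)|\le n$, Azuma's inequality and (1) bound the probabilities of (F2) and (F3) by $Ce^{-cn}$. This proves (6).

#### Step 4: Trajectories without further faults

**Lemma 6.** *There is $N_0$ with the following property. Let $N\ge N_0$, and suppose that no fault occurs at any $n\ge N$.*

*(i) If $\|c\|\le N$ at index $N$, no string with index at least $2N$ is silent.*

*(ii) Otherwise, there are times $t_k$ with $N\le t_0\le CN^2$ and $t_k/(\lambda^kt_0)\in[\frac12,2]$, and sequences $\beta_k,x_k,\xi_k$ satisfying (5). A string with index in $[t_k,t_{k+1})$ is silent only if $\max(g(x_k),g(x_{k+1}))>-1/4$.*

*(iii) If $z_N=N\zeta$, then (ii) holds with $t_0\le2N$ and $\beta_k\ge0.9\cdot2^{-k}$. Moreover, all strings with index in $[t_k,t_{k+1})$ are silent whenever $\min(g(x_k),g(x_{k+1}))\ge1/4$.*

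*Proof.* In case (i), we have $2n-\|c\|\ge N/2$ for $N\le n\le N+N/(2\lambda)$. The alarm is on throughout this interval, which raises $\alpha$ to at least $N$. From then on $\alpha>n^{2/3}$, so the alarm stays on.

*The clock.* Suppose that $\|c\|>N$ at index $N$. A *core* of phase $j$ is a maximal interval on which $c_j,c_{j+1}>n^{2/3}$. The phase is read correctly there, and $\|c\|$ increases by $\lambda-1$ per step. The core ends when $c_j$ falls to the threshold.

Outside the cores, provided $\|c\|\ge n/2$, some $j$ satisfies $|c_j|\le n^{2/3}$ and $c_{j+1}\ge n/3$. The phase is then $j$ or $j+1$. Both decrease $c_j$ by at least $1$, and neither decreases $c_{j+1}$ by more than $1$. Within $3n^{2/3}$ steps, a core of phase $j+1$ therefore begins, with $c_{j+2}=O(n^{2/3})$. It lasts $\|c\|-O(n^{2/3})$ steps, where $\|c\|$ is evaluated at its start.

The quantity $\|c\|-n$ loses $O(n^{2/3})$ in such a gap and gains at least $n$ in the next core. By induction, $\|c\|\ge n/2$ for all $n\ge N$, and successive starting times of cores have ratios in $[1.4,2\lambda]$. Summing the geometrically growing gap errors gives
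$$\|c\|=(\lambda-1)n+\Delta+O(n^{2/3}),$$
where $\Delta$ is the value of $\|c\|-(\lambda-1)n$ at $N$. Thus $|\Delta|\le2\lambda N$, and $\Delta=0$ in case (iii).

In case (ii), let $t_0$ be the start of the second core that begins after $N^2$. In case (iii), let it be the start of the first core after $N$. Let $t_1,t_2,\dots$ be the following starts. In both cases,
$$t_{k+1}=\lambda t_k+O(t_k^{2/3}),$$
which gives the stated bounds on $t_k$ when $N_0$ is large.

*The coins.* Let $k\ge2$, and let core $k$ have phase $j$. Coin group $j$ contracts on $[t_{k-2},20t_{k-2})$. Since (F2) does not occur, each of its walks vanishes somewhere in $[t_{k-2},t_k)$.

The group expands throughout $[t_{k-1},t_{k+1})$. Since (F3) does not occur, its bits are constant on $[t_k,t_{k+1})$ and equal the signs of its walks at $t_k$. Call this vector $\xi_k$.

*The banks.* Write $B^j=e_k(1,\beta_k,x_k)$ at index $t_k$. During core $k$, bank $j$ is constant. The first two coordinates of the target do not depend on the coins, and the others are constant if $k\ge2$. Each such target coordinate moves by at most $1$ per step. A coordinate of $B^{j+1}$ farther than $n^{2/3}$ from its target therefore gets closer by at least $2$. Once within $n^{2/3}$, it remains within $n^{2/3}+4$.

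The core lasts at least $(\lambda-2)t_k$ steps, and the following gap changes coordinates by $O(t_k^{2/3})$. Applied to the first coordinate, this gives $e_{k+1}=t_{k+1}+O(t_k^{2/3})$. The same estimate holds for $e_0$, by the preceding core in case (ii) and by the value of $\zeta$ in case (iii).

The other coordinates start within $(3\lambda/2+3)t_k$ of their targets, so they also arrive before the core ends. Dividing by $e_{k+1}$ yields
$$\beta_{k+1}=\beta_k/2+O(t_k^{-1/3})\quad(k\ge0),$$
$$x_{k+1}=f_{\xi_k}(\beta_k,x_k)+O(t_k^{-1/3})\quad(k\ge2).$$
Now $\lambda^{1/3}=16$ and $|\beta_0|\le4$, so (5) holds for large $N_0$. In case (iii), $\beta_0=1+O(N^{-1/3})$, which gives the lower bound on $\beta_k$.

*Silence.* Bank $j$ is constant on $[t_k,t_{k+1})$. Phase $j+1$ can occur there only in the final gap, when $B^{j+1}$ is within $O(t_k^{2/3})$ of its value at $t_{k+1}$. The test governing silence therefore equals either $e_kg(x_k)$ or $e_{k+1}g(x_{k+1})+O(t_k^{2/3})$. This proves the assertion in (ii).

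In case (iii), induction shows that $\alpha=-n$ and $2n-\|c\|\le-n$. The alarm never turns on, and the last assertion follows. ∎

#### Step 5: The coins are exactly fair

The drifts of the three clock bits depend only on those bits. They and their observed signs thus form an autonomous process. Let $\mathcal C$ be the sigma-field generated by its entire trajectory.

Fix $N$. The times $t_k$ are defined, and are $\mathcal C$-measurable, on the event that the clock bits have no fault from $N$ onward and $\|c\|>N$ at index $N$. Given $\mathcal C$ and $\mathcal F_n$, the coin walks after $n$ are independent Markov chains. By (7), their transition kernels are invariant under $w\mapsto-w$.

We extend the definition of $\xi_k$, for $k\ge2$, to all trajectories. Use the sign of $W_h(t_k)$ if the times are defined, $W_h$ vanishes in $[t_{k-2},t_k)$, and $W_h(t_k)\ne0$. Otherwise use an independent fair sign. This agrees with Lemma 6 whenever that lemma defines $\xi_k$.

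Reflecting a walk after its first zero in $[t_{k-2},t_k)$ shows that its entry of $\xi_k$ is fair given its past up to $t_{k-2}$. The same walk was last used at $t_{k-4}$. Consequently:

**(C)** *Given $\mathcal C$ and $\mathcal F_n$, where $n\ge N$, the vectors $\xi_k$ with $t_{k-2}\ge n$ are independent and uniform.*

Where the times are undefined, all the $\xi_k$ are independent and uniform by construction.

#### Step 6: The upper bound

Fix $N\ge N_0$, condition on $\mathcal C$ and $\mathcal F_N$, and take $l\ge4$. On a trajectory covered by Lemma 6(ii), the inequality $g(x_l)>-1/4$ forces one of two events for the $\xi_k$.

The first is that no restart has index in $[l/2,l)$. By (C), its probability is at most $C\lambda^{-2l}$.

Otherwise, the last restart before $l$ begins an attempt from some $k$ to $l$. By (P1), the machine first accepts at a step $s$, and $j=l-k-s\ge0$ satisfies $\rho s\ge l-j-6$. For given $s$ and $j$, this has probability at most $w_s\lambda^{-4j}$.

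The total probability is therefore at most
$$C\lambda^{-2l}+\sum_{j\ge0}\lambda^{-4j}\psi_{12(l-j-6)}\le C\sum_{j\ge0}16^{-j}\psi_{12l-j}.$$

A silent string in $[2^i,2^{i+1})$ requires $g(x_l)>-1/4$ for one of at most three $\mathcal C$-measurable indices $l$. Each satisfies $12l\ge i-2\log N-C$. Since $\psi$ is nonincreasing, the probability, given $\mathcal F_N$, of such a string together with no fault from $N$ onward is at most
$$CN^8\sum_{j\ge0}16^{-j}\psi_{i-j}.\tag{8}$$
This argument applies when $2^i\ge CN^2$, in which case Lemma 6(i) allows no silent string in the interval. For smaller $i$, (8) holds trivially because $\psi_i\ge4^{-i}$.

By (6), there is almost surely a least $N\ge N_0$ from which no fault occurs. If $N>N_0$, there is a fault at $N-1$, and this is an $\mathcal F_N$-event. Multiply (8) by its probability and sum over $N$, using weight $1$ for $N=N_0$. By (6), the sum gives (3).

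#### Step 7: The lower bound

Fix a large $N$. Let $I$ be the event that the first $N$ strings are initializing and $|W_h(N)-\eta\ell_h(z_N)|\le2$ for every test bit. Every finite sequence of strings and signs has positive probability, and $|\eta\ell_h(z_N)|\le N/4$. Hence $\mathbb P(I)>0$.

On $I$ we have $z_N=N\zeta$. The proof of (6) applies conditionally on $I$ for $n\ge N$, with constants independent of $N$. We may thus assume that, given $I$, the probability of no further fault is at least $1/2$.

It suffices to prove (4) for large $i$. Let $k_1$ be the largest integer with $4N\lambda^{k_1}\le2^{i-J}$, and let $k_2$ be the smallest with $N\lambda^{k_2}/2>2^i$. Then $0\le i-12k_1\le C_J$ and $k_2-k_1\le C_J$.

For $i/(12\rho)\le s\le k_1/2$, put $k=k_1-s$. Let $E_s$ be the event that $\xi_{k-1}$ is a restart, that $\xi_k,\dots,\xi_{k_2-1}$ are not, and that their coins make $A$ first accept at step $s$. These events are disjoint. By (C), their total probability is
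$$(1-\lambda^{-4})\lambda^{-4(k_2-k_1)}\sum_{i/(12\rho)\le s\le k_1/2}w_s\ \ge\ c_J\psi_i-C_J4^{-i},\tag{9}$$
where we used $w_s\le\lambda^{-4s}$ to bound the omitted terms.

We have $k\le(\rho-1)s$ and $k_2\le3k$. Suppose that $I$ and $E_s$ occur and that there is no fault from $N$ onward. Then (P2) gives $g(x_l)\ge1/4$ for $k_1\le l\le k_2$. By Lemma 6(iii), every string with index in $[2^{i-J},2^i]$ is silent.

It remains to account for faults. Put $n_*=\lfloor N\lambda^{k_1/2-4}\rfloor$. Given $I$, property (C) makes $\bigcup_sE_s$ independent of $\mathcal F_{n_*}$. Requiring $I$ and no fault in $[N,n_*)$ therefore multiplies the probability in (9) by at least $\mathbb P(I)/2$. Since $n_*\ge c_J2^{i/2}$, later faults have total probability at most $C_J4^{-i}$ by (6). This proves (4). ∎

### B. Proof of Proposition 3

*Part (a).* By the optimality equation, the regret is the expected sum of the gaps of the chosen actions, plus a bounded bias term. That term vanishes when $d=1$. In our instances, the gap is positive exactly when the sampled parameter is wrong. The expected sum of gaps is therefore within constant factors of $\sum_{t<T}\mathbb E_\theta[1-\pi_t(\theta)]$.

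By Lemma 1, the pair $\{\theta_0,\theta_1\}$ contributes $S_T$ in either direction. Action $\sigma$ separates parameter $\sigma$ from every other parameter, so all remaining pairs contribute $O(\log T)$. This proves the claim for $d\ge2$.

Let $d=1$, and let $\theta_1$ be true. Rest leaves the posterior unchanged, and every other action separates $\theta_1$ from each $\sigma$. At the $j$th action other than rest, the conditional probability that $\sigma$ was drawn is at most
$$\min\{1,\pi(\sigma)/\pi(\theta_1)\}\le\sqrt{\pi(\sigma)/\pi(\theta_1)}.$$
The expectation of the right side decreases geometrically in $j$, by the Hellinger argument of Lemma 1. Thus strings contribute only $O(1)$ under $\theta_1$. Since $S_T\ge S_1>0$, we obtain $R_T(\theta_1)\asymp S_T$.

*Notation for (b) and (c).* Let $\theta_0$ be true, and let $n_t$ count the string actions before period $t$. Put
$$X_t=\frac{\pi_t(\theta_1)}{\pi_t(\theta_0)},\qquad Z_{n_t}=\sum_\sigma\frac{\pi_t(\sigma)}{\pi_t(\theta_0)}.$$
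The sequence $Z_n$ is determined by the string process. Each of the first $m$ signs multiplies a string's likelihood ratio by at least $1/4$, and every string action separates $\theta_0$ from every $\sigma$. Hence
$$Z_n\ge4^{-mn},\qquad\mathbb E\sqrt{Z_n}\le Ce^{-cn}.\tag{10}$$

Generate the entire string process in advance and condition on it. In period $t$, the algorithm rests, probes, or plays the next string, with probabilities proportional to $1$, $X_t$ and $Z_{n_t}$. Call the last two probabilities $p_t$ and $q_t$. In particular, $p_t=\pi_t(\theta_1)$.

A paying probe multiplies $X_t$ by $3/2$ or $1/2$ with equal probability. A string that is not silent multiplies it by $G$ independent factors of this kind. Nothing else changes it. Thus $X_t$ is a martingale starting at $1$, and each factor multiplies the conditional mean of $\sqrt{X_t}$ by $\kappa$.

*Part (b).* In periods with $Z_{n_t}>\max(1,X_t)$, we have $p_t\le q_t$. After averaging over the string process, these periods contribute at most $\sum_n\mathbb P(Z_n>1)\le C$ to $S_T$.

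Call the other periods *regular*. In them,
$$\tfrac13\min(1,X_t)\le p_t\le\min(1,X_t).$$
Say that a period has *level* $j\ge0$ if $2^{-j-1}<\min(1,X_t)\le2^{-j}$.

At the first visit to level $j$, we have $X_t\le2^{-j}$. From that visit onward, the expected sum of $\sqrt{X_t}$ over paying probes is at most $2^{-j/2}/(1-\kappa)$. The expected number of paying probes at level $j$ is therefore at most $C$.

From any period $t$, with probability at least $p_t^d$ the algorithm probes consecutively until it makes a paying probe. This takes at most $d$ periods, and the posterior does not change before that probe. Each paying probe is reached in this way from at most $d$ periods, so
$$\mathbb E\sum_tp_t^d\,\mathbf 1\{t\text{ has level }j\}\le C.$$
Regular periods of level $j$ thus contribute at most
$$\min\big(2^{-j}T,\ C2^{j(d-1)}\big).\tag{11}$$
The sum of (11) over $j$ is $O(\log T)$ for $d=1$, and $O(T^{1-1/d})$ for $d\ge2$. These bounds are uniform in the string process.

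When $D$ is finite there is a second bound. At levels above $4mD$, (10) gives
$$p_t=q_tX_t/Z_{n_t}\le q_t\sqrt{X_t}\,4^{m(n_t-D)}.$$
At least $(n-D)_+$ of the first $n$ strings are not silent. Optional stopping, just before string $\sigma_n$ is played, gives
$$\mathbb E\sum_tq_t\sqrt{X_t}\,\mathbf 1\{n_t=n\}\le\kappa^{G(n-D)_+}.$$
By the choice of $G$, the levels above $4mD$ contribute at most
$$\sum_n4^{m(n-D)}\kappa^{G(n-D)_+}\le C.$$
By (11), the remaining regular periods contribute at most $C(D+1)$ if $d=1$, and at most $C\,16^{mdD}$ if $d\ge2$. Take the smaller of the two bounds and average over the string process. This proves (b).

*Part (c).* Put $n_1=\lceil\delta\log t\rceil$ and $n_2=\lfloor\delta^{-1}\log t\rfloor$. Choose $\delta$ small enough that, for large $t$,
$$4^{mn_1}\le t^{1/4},\qquad2^{dGn_1}\le\sqrt t,\qquad\mathbb E\sqrt{Z_{n_2}}\le t^{-2}.$$
By (10), outside an event of probability at most $t^{-c}$, we have $Z_n\le1$ for all $n\ge n_1$ and $Z_{n_2}\le t^{-2}$. Condition on a string process with these properties whose strings with indices in $[n_1,n_2]$ are all silent. It suffices to show that $\mathbb Ep_t\ge ct^{-1/d}$.

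Let $H$ be the event that at least $n_1$ strings have been played by time $\sqrt t$, and at most $n_2$ by time $t$. The second requirement fails with probability at most $tZ_{n_2}\le1/t$.

The martingale $X$ never exceeds $10$ with probability at least $0.9$. While $X\le10$ and fewer than $n_1$ strings have been played, each period plays a string with probability at least $t^{-1/4}/12$. Therefore $\mathbb P(H)\ge0.8$ for large $t$.

Put $Y_i=X_i^{-d}$. A paying probe in period $i$ requires probes in all periods $i-d+1,\dots,i$, during which $X$ changes by a bounded factor. Given the history at $i-d+1$, this has probability at most $CX_{i-d+1}^d$. Consequently,
$$\mathbb E\big[Y_i\mathbf 1\{\text{paying probe at }i\}\big]\le C.$$
A paying probe increases $Y_i$ by at most $2^dY_i$. Paying probes thus add at most $C$ per period to $Y$ in expectation.

On $H$, the only other changes before $t$ come from the first $n_1$ strings. They occur by time $\sqrt t$, and each multiplies $Y$ by at most $2^{dG}$. Hence
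$$\mathbb E[Y_t\mathbf 1_H]\le2^{dGn_1}(1+C\sqrt t)+Ct\le Ct.$$
By Markov's inequality, with probability at least $1/2$ both $H$ and $X_t\ge ct^{-1/d}$ hold. On $H$ we also have $Z_{n_t}\le1$, so $p_t\ge ct^{-1/d}$. ∎

### C. Proof of Theorem 4

Write $U_i=2^{u(i)}$. Set $\rho=\lceil5/\varepsilon\rceil$ and $K=12\rho a$, where $a$ is an absolute integer constant chosen below. Define
$$H(s)=Ks-u(Ks)-(48a+1)s.$$
Since $\varepsilon K\ge60a$, condition (2) gives $0\le H(s)\le Ks$ for all large $s$.

The machine $A$ first tosses one coin per step until it sees a tail. This selects $s\ge1$ with probability $2^{-s}$ and takes $s$ steps. It then runs for exactly $(a-1)s$ further steps, timed by a unary copy of $s$ whose bottom symbol is marked. During this time, it computes $H(s)$ and tosses $H(s)$ coins, up to $K$ at a time.

It accepts at step $as$ if $H(s)\ge0$, the work has finished, and all these coins are heads. When $d=1$, it also requires $u(Ks)>u(Ks-K)$. In every other case it never accepts.

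Converting $s$ to binary and counting down from $\lfloor H(s)/K\rfloor\le s$ take $O(s)$ steps, with an absolute constant. The remaining work takes $(\log s)^{O(1)}=o(s)$ steps, for any fixed $K$ and $u$. An absolute choice of $a$ therefore lets the work finish for all large $s$.

Let $\mathcal I$ be the set of $s$ for which acceptance is possible. For $s\in\mathcal I$,
$$w_{as}=2^{-48as-s-H(s)}=U_{Ks}2^{-Ks},$$
and therefore
$$\psi_i=4^{-i}+\sum_{s\in\mathcal I,\ Ks\ge i}U_{Ks}2^{-Ks}.$$
By (2),
$$\psi_i\le CU_i2^{-i},\qquad\sum_{j\ge i}U_j2^{-j}\le CU_i2^{-i}.\tag{12}$$

Apply Proposition 2 to $A$ and $\rho$, and form the $d$-state instance. The construction is effective. Let $P_i$ denote the left side of (3). Equations (3) and (12), with the monotonicity of $U$, give $P_i\le CU_i2^{-i}$. Hence
$$\mathbb P(D>2^i)\le\sum_{j\ge i}P_j\le CU_i2^{-i}.\tag{13}$$
Put $i(t)=\lceil\log(\delta^{-1}\log t)\rceil$. Proposition 3(c) and (4), with a fixed large $J$, give for large $t$
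$$\mathbb E_{\theta_0}\pi_t(\theta_1)\ge t^{-1/d}\big(c\psi_{i(t)}-C4^{-i(t)}\big).\tag{14}$$

*The case $d\ge2$.* Here $\mathcal I$ contains all large integers, so $\psi_i\asymp U_i2^{-i}$. Summing (14) over $T/2\le t<T$ gives
$$S_T\ge cT^{1-1/d}\varphi(T)/\log T.$$
Proposition 3(b) and (13) give the matching upper bound. Proposition 3(a) now yields part (b).

*The case $d=1$.* Changing the order of summation gives
$$\sum_{j=0}^i2^j\psi_j\asymp1+\sum_{s\in\mathcal I}U_{Ks}\,2^{\min(0,\,i-Ks)}\asymp U_i.\tag{15}$$
To verify the last comparison, note that the terms with $Ks>i$ sum to $O(U_i)$ by (12). Those with $Ks\le i$ are distinct powers of two, each at most $U_i$. Moreover, $U_{K\lfloor i/K\rfloor}\asymp U_i$ is either one of those terms or is at most a fixed constant.

From (3), (13) and (15),
$$\mathbb E\min(D,2^i)\le1+\sum_{j<i}2^{j+1}P_j+2^i\,\mathbb P(D>2^i)\le CU_i.$$
Thus $S_T\le C\varphi(T)$ by Proposition 3(b).

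Conversely, the sum of $1/t$ over $\{t:i(t)=i\}$ has order $2^i$. Summing (14) and using (15) gives $S_T\ge c\varphi(T)-C$. Together with $S_T\ge S_1>0$, this proves $S_T\asymp\varphi(T)$. Proposition 3(a) yields part (a). The uniqueness and separation properties hold by the construction in Section III-A. ∎

### D. Proof of Theorem 5

For each instance, parameter and horizon, $R_T(\theta)$ is a rational number that can be computed by enumerating histories. Property (a) says that some integer $C$ satisfies $R_T(\theta)\le C$ for all $T$. Property (b) says that some integer $C$ satisfies
$$\lceil\log T\rceil\max_\theta R_T(\theta)\le C\lceil\sqrt T\rceil\qquad\text{for all }T\ge2.$$
Both properties are therefore $\Sigma_2$.

Given a Turing machine $M$, apply Theorem 4 to the function $u_M$ of Example 2, with $d=1$ or $d=2$. The resulting instance has the corresponding property exactly when $u_M$ is bounded, that is, when $M$ prints finitely many marks. This proves $\Sigma_2$-hardness.

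Neither a $\Sigma_2$-complete set nor its complement is recursively enumerable. The instances certified by a recursively axiomatized proof system can be enumerated, so a sound system must miss some of each kind. ∎

## V. Conclusion

Under a uniform prior, the expected regret of Thompson sampling can have every admissible order at a fixed parameter of a finite one-state problem. With two or more states, the same freedom appears as a factor in the worst-case regret. Sufficient conditions such as those of [8] can therefore never be completed to an effective characterization of bounded regret at a given parameter.

The proof does not cover other priors, because it uses the exact symmetry of the coin walks. Nor does it cover rates such as $\log T/\log\log T$. It also remains open which structured families of queueing, inventory and pricing models admit a decidable classification.

## References

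[1] R. Agrawal, D. Teneketzis and V. Anantharam, "Asymptotically efficient adaptive allocation schemes for controlled Markov chains: Finite parameter space," *IEEE Transactions on Automatic Control*, vol. 34, 1989.

[2] G. P. Andrade, R. Frongillo and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.

[3] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," *Theoretical Computer Science*, vol. 255, 2001.

[4] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoretical Computer Science*, vol. 138, 1995.

[5] X. Dai, D. Chen and Y. Qian, "Dynamic decision-making under model misspecification: A stochastic stability approach," arXiv:2602.17086, 2026.

[6] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Mathematics of Operations Research*, vol. 27, 2002.

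[7] D. Gamarnik, "On the undecidability of computing stationary distributions and large deviation rates for constrained random walks," *Mathematics of Operations Research*, vol. 32, 2007.

[8] M. Gimelfarb and M. J. Kim, "Thompson sampling for parameterized Markov decision processes with uninformative actions," arXiv:2305.07844, 2023.

[9] A. Gopalan and S. Mannor, "Thompson sampling for learning parameterized Markov decision processes," *Conference on Learning Theory*, 2015.

[10] A. Gopalan, S. Mannor and Y. Mansour, "Thompson sampling for complex online problems," *International Conference on Machine Learning*, 2014.

[11] A. Guez, D. Silver and P. Dayan, "Better optimism by Bayes: Adaptive planning with rich models," arXiv:1402.1958, 2014.

[12] M. J. Kim, "Thompson sampling for stochastic control: The finite parameter case," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

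[13] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *Artificial Intelligence and Statistics*, 2017.

[14] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, 1995.

[15] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[16] W. R. Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples," *Biometrika*, vol. 25, 1933.
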